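# Sparsity Preservation by High Resolution Pursuit at Full Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

High resolution pursuit (HRP) was designed to separate overlapping features which matching pursuit merges. This paper asks how many steps HRP needs on a signal which is exactly a sum of $m$ dictionary elements. The signals are noiseless, the dictionary contains all translates and dilates of a B-spline, and the main results concern full depth, the limit in which the resolution depth tends to infinity. With cubic B-splines, either HRP stops within $40m$ steps, or its residual norm stays between two negative powers of the number of steps. For two equal peaks, the change between these behaviors occurs at a separation of about $2.0845$ knot spacings. Above this separation, the peaks are also recovered exactly at every sufficiently large finite depth. Linear B-splines behave differently. At full depth, $O(m\log^2(1/\epsilon))$ steps give relative error $\epsilon$ with no separation assumption, and this order is sharp for $m\ge3$.

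## 1 Introduction

A pursuit algorithm approximates a signal by subtracting dictionary elements from it one at a time. Jaggi, Karl, Mallat and Willsky [7] ask that such an algorithm be *sparsity preserving*: a signal built from a few elements should be decomposed into those elements. Matching pursuit (MP) [9] fails this test on the twin peaks signal, a sum of two overlapping cubic B-splines. HRP was introduced in [7] as a remedy. It judges each element by its worst local fit, measured $k$ scales finer, and in the experiments of [7] it separates the two peaks. A variant for sound signals is given in [5].

This raises a quantitative question. How close may the features be before HRP makes a wrong choice, and how many steps does a wrong choice cost? The convergence theorem of [7] gives the factor $(1-1/P)^{1/2}$ per step on $P$ samples, which does not distinguish sparse signals from others.

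Known results for MP do not transfer to this setting. Exponential convergence on sparse signals holds in sufficiently incoherent dictionaries [6, 10] and for certain sums of Walsh atoms [11], but a dictionary of all translates and dilates has coherence one. DeVore and Temlyakov [3] found a sum of two elements on which MP converges only polynomially, and the worst case rate of MP is determined in [8]. Both use dictionaries constructed for the purpose. For continuous dictionaries, Elvira, Gribonval, Soussen and Herzet [4] prove that orthogonal MP recovers $m$ elements in $m$ steps for a family of nondifferentiable kernels, and they show that this fails already for two Gaussians.

We answer the question at full depth, where HRP subtracts the largest B-spline that fits under the graph of the residual. Signals are noiseless, and ties may be broken arbitrarily.

- **Cubic B-splines (Theorem 1).** On a sum of $m$ elements, HRP either stops within $40m$ steps or converges only polynomially. One simple or double zero in any residual forces the slow case.
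- **Twin peaks (Theorem 2).** Two equal peaks are recovered in two steps if their separation is at least $\xi\approx2.0845$ knot spacings. At every smaller positive separation, convergence is only polynomial. The same $\xi$ is the threshold for exact recovery at large finite depth.
- **Linear B-splines (Theorem 3).** The worst case relative error on sums of $m\ge3$ elements is $\exp(-\Theta(\sqrt{n/m}))$ after $n$ steps, up to constant factors.

Thus a wrong choice costs a power of $1/\epsilon$ in the cubic dictionary whenever it creates a double zero, while in the linear dictionary all wrong choices together cost a factor of $\log^2(1/\epsilon)$. The cubic lower bound follows the picture of an Apollonian packing [1], in which each tangency gives rise to further tangencies. The main difficulty is to show that the new tangencies cannot all degenerate.

Section 2 defines full depth HRP and relates it to finite depth. Section 3 treats cubic B-splines, Section 4 the twin peaks signal, and Section 5 linear B-splines.

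## 2 High Resolution Pursuit

Let $B$ be either the cubic B-spline
$$B(x)=\tfrac16\sum_{i=0}^4(-1)^i\binom4i(x-i)_+^3$$
or the linear B-spline $B(x)=(1-|x-1|)_+$. An *atom* is a function $g(x)=hB((x-p)/s)$ with $h\neq0$, $s>0$ and $p\in\mathbb R$, so its weight is included. Linear atoms are called *hats*. A signal is *$m$-sparse* if it is a sum of at most $m$ atoms. All signals are continuous and compactly supported, and $\|\cdot\|$ is the $L^2$ norm. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1 Finite Depth

A positive atom $\phi$ of unit norm is a positive combination of unit atoms $\phi_i$ whose knot spacing is $2^k$ times smaller. Consider the ratios
$$\langle F,\phi_i\rangle/\langle\phi,\phi_i\rangle. \tag{1}$$
The similarity $S_k(F,\phi)$ of [7] is the ratio of least modulus if all the ratios have the same sign, and is zero otherwise. At depth $k$, HRP subtracts $S_k(F,\phi)\phi$ from the current residual $F$, where $\phi$ maximizes $|S_k(F,\phi)|$. Since $\langle F,\phi\rangle$ is a weighted mean of the ratios,
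$$|S_k(F,\phi)|\le|\langle F,\phi\rangle|. \tag{2}$$

### 2.2 Full Depth

An atom $g$ *fits under* $F$ if $F/g\ge1$ wherever $g\ne0$. It is *optimal* if it has the largest norm among the atoms that fit. Optimal atoms exist for $F\neq0$ by compactness. A *full depth run* starts from $R^0f=f$, subtracts an optimal atom for $R^nf$ to obtain $R^{n+1}f$, and stops if the residual is zero. If $g$ fits under $F$, then
$$|S_k(F,\phi)|\ge\|g\|\quad\text{for }\phi=|g|/\|g\|\text{ and every }k. \tag{3}$$

The following proposition identifies full depth as the limit of finite depth.

**Proposition 1** *Given runs on $f$ at depths $k\to\infty$, there are a subsequence and a full depth run such that, for each $n$, the residuals $R_k^nf$ converge to $R^nf$ in $L^2$.*

**Proof:** Suppose that the residuals $F_k$ at some step converge to $F$ uniformly and in $L^2$. If $F=0$, all later residuals tend to zero in $L^2$, since (2) shows that a step does not increase the norm.

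Otherwise, let $\tau$ be the norm of an optimal atom for $F$. A slightly narrower and lower copy of that atom fits under $F_k$ for large $k$. By (3), the selected atoms $g_k$ satisfy $\liminf\|g_k\|\ge\tau$. Unit atoms tend weakly to zero when their parameters leave every compact set. Hence, by (2), the parameters of $g_k$ converge along a subsequence to those of an atom $g$. Letting the $\phi_i$ in (1) shrink to a point shows that $g$ fits under $F$. Thus $g$ is optimal. Induction and a diagonal argument finish the proof. □

From now on, runs are at full depth unless a depth is specified. A *hump* is the restriction of a residual to a component of the set where it is nonzero. Each step acts on one hump and replaces it by its *children*. When discussing a single hump we take it to be positive.

The functions $|R^nf|$ decrease pointwise. Hence zeros persist, and the norms of the selected atoms do not increase. A step with atom $g$ lowers the squared norm of the residual by at least $\|g\|^2$. The selected norms therefore tend to zero, and every hump is eventually acted on.

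**Lemma 1** *If $F$ consists of $M$ polynomial pieces of degree at most three, then an optimal atom satisfies $\|g\|^2\ge c\|F\|^2/M$. Consequently, for an absolute $\beta>0$ and every $m$-sparse $f$,*
$$\|R^nf\|\le\Big(\frac m{m+n}\Big)^\beta\|f\|. \tag{4}$$

**Proof:** Some piece $I$ carries energy at least $\|F\|^2/M$. By Markov's inequality, $|F|\ge\frac12\max_I|F|$ on a subinterval of length $c|I|$, and the required atom fits there. Since $R^nf$ has at most $5(m+n)$ pieces, step $n$ removes a fraction $c/(m+n)$ of the energy. This gives (4). □

## 3 HRP with Cubic B-Spline Dictionaries

The five knots $p+is$ of a cubic atom are its *feet* ($i=0,4$), its *shoulders* ($i=1,3$) and its *center*. The *relative position* of $x$ in the atom is $(x-p)/s$. A knot of a spline is *positive* or *negative* according to the sign of the jump in the third derivative. For $B$, only the shoulders are negative. Recall that $B$ is log-concave and that
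$$B(2+w)=\tfrac23-w^2+\tfrac12|w|^3\qquad(|w|\le1).$$

Let $\xi$ be the point where $\sqrt x\,B(x)$ is largest, and put $\bar\xi=4-\xi$. Then $w=\xi-2$ is the root in $(0,0.1)$ of $21w^3+6w^2-48w+4$, so $\xi\approx2.0845$.

A zero of a $C^2$ function is *flat* if the first two derivatives also vanish there. We will show that flatness decides whether HRP stops.

### 3.1 Points of Contact

The first lemma locates the points where an optimal atom touches a hump.

**Lemma 2** *Let $g$ be optimal for a hump $H$, and normalize so that $g=B$. Then $H-g$ has a zero in each of $[0,\bar\xi]$, $[\frac32,\frac52]$ and $[\xi,4]$. If $\limsup_{x\downarrow0}g/H<1$, then it also has a zero in $(0,\xi]$.*

**Proof:** The atom $\tilde g(x)=\lambda^\theta B(\lambda x)$ has norm $\lambda^{\theta-1/2}\|B\|$.

Suppose that $H>g$ on $[\xi,4]$, and hence on some $[\xi',4+\delta]$ with $\xi'<\xi$. Choose $\theta<\frac12$ so that $x^\theta B(x)$ increases on $[0,\xi']$. For $\lambda<1$ we then have $\tilde g\le g$ on $[0,\xi']$. If $\lambda$ is near $1$, then $\tilde g$ fits under $H$ and has larger norm, a contradiction. Reflection gives the zero in $[0,\bar\xi]$.

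If the last assertion fails, then $g\le(1-\delta)H$ on $(0,\xi']$ for some $\xi'>\xi$. Choose $\theta>\frac12$ so that $x^\theta B(x)$ decreases beyond $\xi'$, and let $\lambda\downarrow1$. Then $\tilde g\le g$ beyond $\xi'$, and $\tilde g/g\to1$ uniformly on $(0,\xi']$. Again $\tilde g$ is better than $g$.

Finally, $w^{3/5}B(2+w)$ decreases for $w\ge\frac12$, because it is log-concave and its logarithmic derivative at $\frac12$ is $\frac65-\frac{30}{23}<0$. If $H>g$ on $[\frac32,\frac52]$, then $\lambda^{3/5}B(2+\lambda(x-2))$ is better than $g$ for $\lambda$ slightly above $1$. □

The next lemma shows that flat contact requires a positive knot.

**Lemma 3**

*(a) Let $F\ge0$ be $C^2$ on an open interval $I$, with $F''$ concave. If $F$ has a flat zero in $I$, then $F=0$ on $I$.*

*(b) Let $g$ be optimal for a cubic spline hump $H$, and suppose that all zeros of $H-g$ are flat. Then one of them is a positive knot of $H$ lying strictly between the shoulders of $g$.*

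**Proof:** For (a), let $z$ be the zero. Concavity gives $F''(x)\le\lambda(x-z)$ for some $\lambda$. Hence $0\le F(x)\le\lambda(x-z)^3/6$ on both sides of $z$, so $\lambda=0$ and $F=0$.

For (b), let $W$ be the set of zeros strictly between the shoulders. It is nonempty by Lemma 2. If it contains no positive knot of $H$, then $(H-g)''$ is concave near each of its points, and $W$ is open by (a). So $H=g$ between the shoulders. But then the center of $g$ is a positive knot of $H$ in $W$. □

### 3.2 Finite Termination

Throughout this subsection, $f$ is $m$-sparse and every zero of every residual is flat. The second derivative of a hump is then positive near both ends and negative somewhere between them. So the hump has three interior knots with signs $-,+,-$ in that order. If it has $q$ interior knots, call $q-3\ge0$ its *excess*.

**Lemma 4** *Suppose that a step on a hump $H$ over $(a,b)$ leaves $r\ge1$ children. Their total excess is at most that of $H$. If it is smaller by $\delta\geq1$, then $r\le2\delta$.*

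*If it is equal, then after a reflection and the normalization $g=B$ we have $a=0$, and the zero set of $H-g$ in $[a,b]$ is*

- *Type I: $\{0\}\cup[z,4]$, with $b=4$ and $2<z\le\xi$; or*
- *Type II: $\{0,z,b\}$, with $b>4$ and $z=\xi$.*

*In both types, $z$ is a positive knot of $H$, and the knots of $H$ and $g$ outside the zero set are distinct knots of the children.*

**Proof:** Normalize so that $g=B$. List the $q$ interior knots of $H$ and the five knots of $g$, with repetition. Let $Z$ be the zero set, and let $\zeta$ count the members of the list in $Z$. The total excess of the children is at most
$$(q-3)+8-\zeta-3r, \tag{5}$$
with equality only if the other members of the list are distinct knots of the children.

The set $Z$ has $r+1$ components. Each endpoint of a component, other than $a$ and $b$, is on the list, since a nonnegative cubic with a flat interior zero vanishes identically. If the component containing $a$ or $b$ meets the support of $g$, then that end is a foot of $g$. Call such a foot *anchored*. Let $z\in Z\cap(1,3)$ be given by Lemma 3(b).

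*Case $r\ge3$.* Here $\zeta\ge r-1$, so the excess drops by at least $4r-9\ge r$.

*Case $r=2$.* If an end component of $Z$ is not a point, it contributes two to $\zeta$, and $\zeta\ge3$. Otherwise $z$ lies in the middle component. If that component is not a point, its endpoints contribute two. By Lemma 2, either a foot is anchored or the component contains $2$ in its interior, so again $\zeta\ge3$.

If $Z=\{a,z,b\}$, then Lemma 2 shows that a foot is anchored, so $\zeta\ge2$. When $\zeta=2$, only one foot is anchored, say the left. Then $z\ge\xi$. Near $0$, both $H$ and $g$ are multiples of $x^3$, and they differ. The last part of Lemma 2 gives $z\le\xi$. This is Type II.

*Case $r=1$.* Reflect so that $z$ lies in the component $[z_1,b]$. Then $b=4$, and this component contains $4$ once and $3$ twice. If $z_1<2$, it also contains $z_1$ once and $2$ twice, so $\zeta\ge6$. If $z_1\ge2$, the left foot is anchored by Lemma 2, and $z=z_1$. For $z=2$ this point counts twice, and $\zeta\ge6$. For $z>2$ we have $\zeta\ge5$, with equality only if the left component is $\{0\}$. In that event $z\le\xi$ as before. This is Type I. □

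A count of knots alone would permit endless steps of these two types. The next lemma excludes this.

**Lemma 5** *A hump of excess zero is an atom. Both children of a Type II step have positive excess. A hump, its child and its grandchild cannot all undergo Type I steps.*

**Proof:** In either type, the child $L$ over $(0,z)$ has a positive knot at $1$ and a negative knot at $2$. The latter is within $1/20$ of the length of $L$ from its right end, so $L$ is not an atom. In Type II, the other child starts at $\xi$ and has a positive knot at $3$ and a negative knot at $4$. It is not an atom either.

Suppose that $H$ has excess zero and is not an atom. Its step is of Type I or II, and $L$ has excess zero. By the sign pattern, the third knot of $L$ lies in $(0,1)$. On $[1,z]$, $L$ is therefore a combination of $(z-x)^3$ and $(2-x)_+^3$. Both functions satisfy
$$u(1)+\tfrac z3u'(1)+\tfrac{z-1}6u''(1)=0. \tag{6}$$
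The step on $L$ is also of Type I or II. Its atom $u=hB((x-p)/s)$ has flat contact with $L$ at the only positive interior knot, $x=1$, and so satisfies (6). This contact has relative position within $0.1$ of $2$, where $B\le\frac23$, $|B'|\le0.2$ and $B''\le-1.7$. Also $y=1/s\ge4/z>1.9$. The left side of (6) is thus at most
$$h\big(\tfrac23+0.14y-0.28y^2\big)<0.$$
This contradiction proves the first assertion, and the second follows.

In a Type I step, the hump has no interior knot strictly within a quarter of its length from the discarded end. After one such step, $L$ has a knot within $1/20$ of its right end. A second must therefore discard the left end, and it keeps more than half of $L$. The resulting child has knots within $1/10$ of both ends, which rules out a third. □

**Proposition 2** *If $f$ is $m$-sparse and every zero of every residual is flat, then the run stops within $40m$ steps.*

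**Proof:** Let $f$ have $\eta$ humps of total excess $E$, so that $E+3\eta\le5m$. At most $E$ steps lower the excess.

The total excess minus the number of humps of positive excess is nonnegative and never increases. Each Type II step lowers it, so there are at most $E$ such steps. Every Type I step is the parent or grandparent of a step of one of these two kinds, so there are at most $4E$ Type I steps.

Every remaining step removes a hump which is an atom. Such a hump belongs to $f$ or is a child of a step that lowers the excess. By Lemma 4 there are at most $\eta+2E$ of them. The total is at most $8E+\eta\le40m$. □

### 3.3 Polynomial Convergence

Later atoms vanish to third order at any zero of the residual. A zero which is not flat can therefore never be repaired. We now show that it also produces new zeros of the same kind.

An interval with endpoints $z$ and $z\pm\rho$ is a *cusp* of $R^nf$ if, for some $A\ne0$ and $\nu\in\{1,2\}$, the function $F(x)=R^nf(z\pm\rho x)/A$ satisfies
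$$F(x)=x^\nu+E(x),\qquad E(x)=o(x^\nu)\text{ at }0,\qquad |E''|,|E'''|\le1\text{ on }[0,1].$$
Third derivatives are understood almost everywhere. These conditions imply $x^\nu/2\le F\le2x^\nu$ on $[0,1]$. The *size* of the cusp is $|A|\sqrt\rho$. A shorter interval with the same endpoint $z$ is again a cusp. If $f''$ is Lipschitz, every zero which is not flat is the endpoint of a cusp.

**Lemma 6** *There is an absolute $\gamma\in(0,1)$ with the following property. Inside a cusp of size $\omega$, HRP later selects an atom of norm at least $\gamma\omega$. The cusp also contains two disjoint cusps, of the same or later residuals, each of size at least $\gamma\omega$.*

**Proof:** Work in the coordinates of $F$. There is always a hump with left end $0$. Let $g_1,g_2,\dots$ be the atoms selected from these humps, with parameters $h_j,p_j,s_j$. Put $F_j=F-\sum_{i\le j}g_i$. Let $(0,z_j)$ be the hump after $g_j$ is subtracted, with $z_0>1$. Then $F_j\ge0$ on $[0,z_0]$, and $F_j$ is the current residual on $[0,z_{j-1}]$. Lemma 2 gives the following.

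- **(C1)** The support of $g_j$ lies in $[0,z_{j-1}]$.
- **(C2)** $z_j\le p_j+\xi s_j$. If $p_j>0$, then $z_j\le p_j+\bar\xi s_j$.
- **(C3)** $F_j$ has a zero in $[p_j+\frac32s_j,\,p_j+\frac52s_j]$.

*Step 1: successive scales are comparable.* Up to relative position $\xi$, the atom $g_i$ is comparable to $h_is_i^{-3}(x-p_i)_+^3$. Suppose that $\ell\le1$ and $\ell\le p_i+\xi s_i$ for all $i\le j$. Then $g_i(x)\le C(x/\ell)^3g_i(\ell)$ on $[0,\ell]$. Since $\sum_{i\le j}g_i(\ell)\le2\ell^\nu$, we obtain
$$F_j(x)\ge x^\nu/4\quad\text{on }[0,c\ell]. \tag{7}$$

Take $\ell=\ell_j=\min(z_j,1)$. By (7), $\|g_{j+1}\|\ge c\ell_j^{\nu+1/2}$, and in particular $z_j\to0$. Since $g_{j+1}\le2x^\nu$ on $[0,1]$, its center $t$ is at least $c\ell_j$. Applying (7) to $F_{j+1}$ with $\ell=\min(\ell_j,t)$ gives $z_{j+1}\ge c\ell_j$.

Let $j_0$ be the first index with $z_{j_0}\le1$. Then $z_{j_0}\ge c$, and $g_{j_0+1}$ is the atom required by the lemma. For $j>j_0$, the height of $g_j$ is at most $2z_{j-1}^\nu$. Together with the bound on its norm, (C1) and (C2), this yields
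$$s_j\ge cz_{j-1},\qquad cz_{j-1}\le z_j\le(1-c)z_{j-1},\qquad |g_j'''|\le Cz_{j-1}^{\nu-3}. \tag{8}$$
If $i\le j_0$ and $g_i$ is not zero on $[0,z_{j_0}/2]$, then $|g_i'''|\le Cg_i(z_{j_0})$. Summing gives $|F_{j_0}'''|\le C$ on that interval.

*Step 2: a new zero is uniformly far from flat.* We claim that, for some absolute integer $J$, there is always a $j$ with
$$j_0<j\le j_0+2J,\qquad z_j\le z_{j_0}/2,\qquad F_j''(z_j)\ge z_j^{\nu-2}/J. \tag{9}$$

If not, take a counterexample for each $J$, and pass to a subsequence with the same $\nu$. Put $\lambda=z_{j_0+J}$, replace each function $u(x)$ by $\lambda^{-\nu}u(\lambda x)$, and renumber so that $j_0+J$ becomes $0$. By Step 1, the parameters at each fixed index converge along a subsequence, with positive limiting heights and scales.

The rescaled $F_{j_0}$ tends to $x^\nu$ in $C^2$ on bounded sets. The bounds on $g_j'''$ in (8) are geometrically summable toward the earlier indices, and each atom vanishes to third order at $0$. Hence the rescaled residuals also converge in $C^2$ on bounded sets, to
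$$F_j=x^\nu-\sum_{-\infty<i\le j}g_i\ \ge0\quad\text{on }[0,\infty),\qquad j\in\mathbb Z. \tag{10}$$
The limit satisfies (C1)–(C3) and $s_j\ge cz_{j-1}$. Before the limit each $z_j$ was a local minimum of $F_j$, so the failure of (9) makes every $z_j$ a flat zero in the limit. Lemma 9 in Appendix A shows that no such sequence exists.

*Step 3: two cusps.* Take $j$ as in (9). By (8), $z_j$ is bounded below, and $|F_j'''|$ is bounded above on $[0,z_j]$, by absolute constants. Also $F_j(z_j)=F_j'(z_j)=0$ and $F_j''(z_j)\ge1/J$. For a small absolute $\rho\le z_j/2$, the interval $(z_j-\rho,z_j)$ is therefore a cusp with $\nu=2$ and size bounded below. The interval $(0,\rho)$ is a cusp of $F$. □

**Proposition 3** *Let $f$ be $C^2$ with $f''$ Lipschitz, and suppose that some residual has a zero which is not flat. Then $\|R^nf\|\ge c_0n^{-\alpha}$ for all $n\ge1$, where $\alpha$ is absolute and $c_0>0$. If $f$ itself has such a zero, then $c_0$ depends only on $f$.*

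**Proof:** Start with a cusp of size $\omega$. Applying Lemma 6 repeatedly gives $2^l$ disjoint cusps of size at least $\gamma^l\omega$. Hence there are $2^l$ distinct steps whose atoms have norm at least $\gamma^{l+1}\omega$. For $n<2^l$, one of these atoms is selected from $R^nf$ or a later residual, so it fits under $R^nf$. Take $\alpha=\log_2(1/\gamma)$. □

Propositions 2 and 3 and Lemma 1 together give the main result.

**Theorem 1** *Let $f$ be $m$-sparse in the cubic B-spline dictionary. For every full depth run, exactly one of the following holds.*

*(i) Every zero of every residual is flat, and the run stops within $40m$ steps.*

*(ii) Some residual has a zero which is not flat, and for all $n\ge1$,*
$$c_0\,n^{-\alpha}\le\|R^nf\|\le\Big(\frac m{m+n}\Big)^\beta\|f\|.$$

*The exponents $\alpha,\beta>0$ are absolute, and $c_0>0$ may depend on $f$ and the run.*

For example, $f(x)=B(x)-B(x-d)$ has a simple zero whenever $0<d<4$, so it always falls under (ii). By Propositions 1 and 3, its finite depth residuals satisfy $\liminf_{k\to\infty}\|R_k^nf\|\ge c_0n^{-\alpha}$ for each $n\geq1$, with $c_0$ depending only on $d$.

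## 4 The Twin Peaks Signal

Let $B$ be cubic, and let $f(x)=B(x)+B(x-d)$ with $0<d<4$. Since $\langle f,B\rangle>\|B\|^2$, the first term chosen by MP is never one of the two components. For HRP there is a sharp resolution limit.

**Theorem 2**

*(a) If $d\ge\xi$, every full depth run selects the two components and stops. If $d>\xi$, the same holds at every sufficiently large finite depth.*

*(b) If $d<\xi$, every full depth run falls under case (ii) of Theorem 1. At no finite depth is the first selected atom one of the two components.*

**Proof of (a):** Put $M=\sqrt\xi B(\xi)>0.9$. Let $g=hB((x-p)/s)$ fit under $f$, so that $p\ge0$. By symmetry we may assume $p+2s\le2+d/2$. At the point $x=p+\xi s$ we have $x\le2.1+0.525d$ and
$$h\sqrt s\,M=\sqrt{\xi s}\,g(x)\le\sqrt x\,f(x). \tag{11}$$

We claim that $\sqrt xf(x)<M$ unless $x=\xi$. For $x\le\xi$ this holds because $f(x)=B(x)$. Now let $x=\xi+y$ with $0<y\le1.25$. Since $B''(\xi)<-1.7$, $B'''\le3$ and $B(x-d)\le y^3/6$,
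$$f(x)\le B(\xi)+B'(\xi)y-0.85y^2+\tfrac23y^3<B(\xi)+B'(\xi)y\le M/\sqrt x.$$
The last inequality holds because $M/\sqrt x$ is convex and tangent to $B$ at $\xi$. If $y>1.25$, then $3.25<x\le4.2$ and $x-d\le1.15$. Hence $f(x)\le(0.75^3+1.15^3)/6<\frac13$, and the claim follows.

By (11), $\|g\|=h\sqrt s\|B\|\le\|B\|$, with equality only for $g=B$. So the first step selects a component, and the second removes the other.

Now let $d>\xi$ and $k\to\infty$. By the proof of Proposition 1, the first selected atom approaches one of the components, say $(p,s)\to(0,1)$. Fix $y\in(0,d)$, and take the ratio (1) for a finer atom whose relative position tends to $y$. Divided by $\|B\|$, this ratio equals $1$ at $(p,s)=(0,1)$. Near that point it converges in $C^1$ to $\sqrt s\,B(p+sy)/B(y)$, whose gradient at $(0,1)$ is
$$\Big(\frac{B'(y)}{B(y)},\ \frac{yB'(y)}{B(y)}+\frac12\Big).$$
This is $(3/y,\frac72)$ for $y<1$ and $(0,\frac12)$ for $y=2$. For $\xi<y<d$, both entries are negative. If the first $y$ is small, these three vectors positively span the plane.

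The least of the three ratios is therefore below $\|B\|$ on a punctured neighborhood of $(0,1)$, and the neighborhood does not depend on $k$ for large $k$. At $(0,1)$ itself, (3) shows that $S_k=\|B\|$. So HRP selects $B$ exactly. By (2) and (3), it then selects the other component.

**Proof of (b):** The function $f-B$ has no zero in $[\xi,4]$, so $B$ is not optimal by Lemma 2. The same holds for the other component. By (3), the first atom at any depth has norm greater than $\|B\|$. This proves the second assertion.

Let $g$ be optimal, and suppose that all zeros of $f-g$ are flat. By Lemma 3(b), one of them, $z$, is a positive knot of $f$ strictly between the shoulders of $g$. Thus $z\in\{d,2,2+d,4\}$, and after a reflection $z\in\{d,2\}$. There are three cases.

*Case $z\le d$.* Here $g$ and $B$ agree to second order at $z$. The quantity $BB''/B'^2$ is unchanged by scaling. It equals $\frac23$ on $(0,1]$, and at $y\in(1,2)$ it equals
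$$\frac23\Big[1-\frac{4r(1-r)^2}{(1-4r^2)^2}\Big],\qquad r=1-\frac1y.$$
This is strictly decreasing, because the fraction has logarithmic derivative at least $1/r+16r-4>0$. Together with the sign of the first derivative, it shows that $z$ has the same relative position in $g$ as in $B$. The value and derivatives at $z$ then give $g=B$, which is not optimal.

*Case $z=2$ and $1<d<2$.* Since $f'(2)>0$, the point $2$ lies to the left of the center of $g$. Put $v=2-p\le2$, $u=v-s>0$, $w=2-d\in(0,1)$ and $a=h/s^3$. Agreement to second order means that
$$a(v^i-4u^i)=2^i-4+w^i,\qquad i=1,2,3.$$
The equation for $i=2$ gives $u<v/2\le1$. Eliminating $a$ gives
$$u=\frac{4+w^3-vw^2}{w^2+v(2-w)}\ \ge\ \frac{4+w^3-2w^2}{4+w^2-2w}>1,$$
since the last numerator exceeds its denominator by $w(1-w)(2-w)$. This is a contradiction.

*Case $z=2$ and $d\le1$.* On $[2,2+d]$ we have $f''=3d-4<0$, so $f$ increases up to $t_0=2+d/2$ and is symmetric about it. Suppose that the center $t$ of $g$ is less than $t_0$. By Lemma 2 there is a contact point $x>t$. If $x\le t_0$, then $f'(x)\ge0>g'(x)$, which is impossible at a contact. If $x>t_0$, then $g(2t_0-x)>g(x)=f(2t_0-x)$, which is also impossible. Reflection excludes $t>t_0$.

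So $t=t_0$, and $f-g$ has flat zeros at both $2$ and $2+d$. Between them $(f-g)''$ is concave with a corner, hence positive. This contradicts the vanishing of $(f-g)'$ at both points.

Thus the first residual has a zero which is not flat. □

## 5 HRP with Linear B-Spline Dictionaries

In this section the atoms are hats. The *excess* of a hump with $q$ interior knots is now $q-1$, so the humps of excess zero are triangles.

A hat fits under a concave hump $H$ over $(a,b)$ exactly when its feet lie in $[a,b]$ and its apex lies under the graph. The optimal hat is therefore unique. Its apex is on the graph, at the maximizer of the strictly log-concave function
$$H(x)^2\min(x-a,b-x), \tag{12}$$
and one of its feet is at the nearer end.

Consider a triangle whose apex divides its base into lengths $l_1<l_2$, and whose slope drops by $\mu$ at the apex. By (12), one step leaves a triangle with lengths
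$$(l_1,\ l_2-l_1)\ \text{ if }l_2\le2l_1,\qquad\big(l_1,\ (l_2-2l_1)/3\big)\ \text{ if }l_2>2l_1. \tag{13}$$
The new drop in slope is $\mu l_2/(l_1+l_2)$ in the first case and $\mu$ in the second, so it is at least $\mu/2$. In the second case the step also leaves one hat. On triangles, then, HRP is a variant of the Euclidean algorithm.

The following lemma shows that general humps do not become more complicated.

**Lemma 7** *No step increases the total excess.*

**Proof:** Let $g$ be optimal for $H$ over $(a,b)$, with apex at $t$, and let it leave $r\ge1$ children. List the $q$ interior knots of $H$ and the three knots of $g$. Let $\zeta$ count those at which $H=g$. As in (5), the children have total excess at most $q+3-\zeta-r$. It suffices to prove $\zeta+r\ge4$.

Suppose that $\zeta\le2$. Let $W$ be the set of contact points in the closed support of $g$. The endpoints of its components are on the list, so $W$ consists of at most two points or of one interval. At an isolated contact, $H-g$ grows at least linearly within the support.

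First let $t\notin W$. If $W$ misses one side of $g$, we can shift $g$ toward that side and then raise it. Hence $W=\{x_1,x_2\}$ with $x_1<t<x_2$. Consider the hats whose two sides pass through these contacts, with slopes $\pm\sigma$. They fit for $\sigma$ near its present value. Their heights are $A_1+A_2\sigma$ with $A_1\ge0$ and $A_2>0$, and their squared norms are $\frac23(A_1+A_2\sigma)^3/\sigma$. This is strictly convex in $\sigma$, so $g$ is not optimal.

Hence $t\in W$. If $W=\{t\}$, we can widen $g$, so $\zeta=2$. If $r=1$, then after a reflection $W=[a,t]$, and $t$ is not a knot of $H$. The left side of $g$ can then be extended along $H$, giving a larger hat that fits. Thus $r\ge2$. □

The next lemma provides a hump which reproduces itself while shedding triangles.

**Lemma 8** *There are a sum of three hats and one of its humps $Q$ such that every run on $Q$ satisfies $\|R^nQ\|\ge c\exp(-C\sqrt n)$.*

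**Proof:** The polynomial $9t^4-78t^3+49t^2+10t-8$ has a root $t\in(0.488,0.49)$. It is irreducible over $\mathbb Q$, since it is irreducible modulo $7$. Define
$$v=1-\frac{3(1-2t)}{1-t},\qquad u=1-\frac{3(1-v)}{1-t}=\frac{t^2+16t-8}{(1-t)^2}. \tag{14}$$
Then $0<u<t<v<2t<1$. The equation for $t$ is equivalent to
$$(3t-1)^2u=6t(1-v)^2. \tag{15}$$

Let $Q$ be the hump over $(0,1)$ with knots $u$ and $v$ which equals $3t-x$ on $[u,v]$. It is concave. Its slope drops by $3t/u$ at $u$ and by $\mu=(3t-1)/(1-v)$ at $v$. On $[0,1]$ it is a combination of $x$, $(x-u)_+$ and $(x-v)_+$, so it is a hump of a sum of three hats.

By (12), the first hat has knots $0,t,2t$ and slopes $\pm2$. It leaves a triangle $T_0$ over $(0,t)$ with apex at $u$. It also leaves a concave hump over $(t,1)$, with drops $\mu$ at $v$ and $2$ at $2t$. Both of these knots lie in the last third of $(t,1)$.

By (12), the step on this second hump has its apex two thirds of the way along and a foot at $1$. It leaves a hat, and a hump over the last third with the same two drops. By (14), the knots of this last hump are at fractions $u$ and $v$ of its length. By (15), the ratio $\mu/2$ of its drops equals $(3t/u)/\mu$. It is therefore a rescaled copy of $Q$. Repeating, HRP produces disjoint triangles $T_0,T_1,\dots$, where $T_i$ is a rescaled copy of $T_0$ with $\|T_i\|\ge c^{i+1}$.

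The number $u/t$ is algebraic. It is irrational, since otherwise (14) would give a cubic equation for $t$. The maps (13) preserve irrationality of the ratio of the lengths, so the remaining triangle never becomes a hat. After $j$ steps of (13), each length has the form $3^{-j}(A_1u+A_2(t-u))$, with integers $|A_1|+|A_2|\le6^j$. By Liouville's inequality [2], each length is at least $c^{j+1}$. The drop in slope is at least $2^{-j}$ times its initial value. So after $j$ steps inside $T_i$, what remains of it has norm at least $c^{i+j+1}$.

After $n$ steps, one of $T_0,\dots,T_{\lceil\sqrt n\rceil}$ has received at most $\sqrt n$ steps. If it has not yet been produced, it lies under the residual. In either case the bound follows. □

These lemmas determine the worst case order of convergence.

**Theorem 3** *For every $m$-sparse $f$ in the linear B-spline dictionary and every full depth run,*
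$$\|R^nf\|\le C\exp\big(-c\sqrt{n/m}\big)\|f\|. \tag{16}$$
*Conversely, for every $m\ge3$ there is an $m$-sparse $f\neq0$ such that every full depth run satisfies, for all $n$,*
$$\|R^nf\|\ge c\exp\big(-C\sqrt{n/m}\big)\|f\|. \tag{17}$$

**Proof:** Let $\|f\|=1$, $L\ge1$ and $\epsilon=e^{-L}$. Call a step *large* if its atom has squared norm at least $\epsilon^2/m$. The large steps come first. Let there be $N$ of them.

Call the sum of the humps of positive excess the *core*. By Lemma 7, the core always has at most $9m$ linear pieces. Triangles never return to the core. By Lemma 1, each step on the core removes a fraction $c/m$ of its energy. After $CmL$ such steps its energy is at most $\epsilon^2$, and at most $m$ further large steps can act on it. So there are at most $CmL$ large core steps.

Consider the triangles which are humps of $f$ or children of large core steps. They are disjoint humps of the function obtained by subtracting the large core atoms from $f$. Hence there are at most $CmL$ of them, and their energies $w_i$ sum to at most $1$.

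By Lemma 1, the energy along the sequence (13) decays geometrically. Each hat split off along the way takes one step, which is no larger than the step that produced it. The $i$-th triangle therefore accounts for at most
$$C\big(1+\log_+(mw_i/\epsilon^2)\big)\le C(L+mw_i)$$
large steps. Summing gives $N\le CmL^2$.

The next step is not large, so Lemma 1 gives
$$\|R^Nf\|^2\le C(m+N)\epsilon^2/m\le Ce^{-L}.$$
Choosing $L=c\sqrt{n/m}$ proves (16) when this value is at least $1$. Otherwise (16) is trivial.

For (17), take $\lfloor m/3\rfloor$ disjoint translates of the signal in Lemma 8. After $n$ steps, at least half of the copies of $Q$ have received at most $2n/\lfloor m/3\rfloor$ steps. Apply Lemma 8 to these copies and add their energies. □

By Proposition 1, the bound (16) also holds for $\limsup_{k\to\infty}\|R_k^nf\|$ at each fixed $n$.

## 6 Conclusion

At full depth, the ability of HRP to preserve sparsity depends on the degree of the spline. With hats, a sum of $m$ atoms is approximated to relative error $\epsilon$ in $O(m\log^2(1/\epsilon))$ steps, however the atoms overlap. With cubic B-splines, HRP either stops in $O(m)$ steps or needs a power of $1/\epsilon$ steps. For twin peaks, the boundary between the two outcomes is the maximizer of $\sqrt x\,B(x)$.

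Several questions remain open. The exponents in Theorem 1 are not determined, and the lower bound, being proved by compactness, gives no numerical value of $\alpha$. The rates proved here do not cover a fixed finite depth as $n\to\infty$, since zeros of the residual then need not persist. Noise, other spline degrees and wavelet packet dictionaries are also not treated.

## A Chains of Flat Contacts

This appendix proves the fact used in Step 2 of Lemma 6.

**Lemma 9** *Let $\nu\in\{1,2\}$. There is no sequence of positive cubic atoms $g_j$ and points $z_j>0$, $j\in\mathbb Z$, with all of the following properties:*

- *the sums (10) converge in $C^2$ on bounded subsets of $[0,\infty)$, and $F_j\ge0$;*
- *(C1)–(C3) hold, and $s_j\ge cz_{j-1}$ for a fixed $c>0$;*
- *each $z_j$ is a flat zero of $F_j$.*

**Proof:** Suppose that such a sequence exists. Move each $z_j$ to the left endpoint of its component in the zero set of $F_j$. This endpoint is a flat zero, and it is positive because $F_j\sim x^\nu$ at $0$. Since $g_{j+1}\le F_j$, all the hypotheses are preserved. By (C1) and (C2), $z_j\le(1-c)z_{j-1}$. Let $\sigma_j=p_j+s_j\ge cz_{j-1}$ be the left shoulder of $g_j$.

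*The zeros are shoulders.* The shoulders of the $g_i$ with $i\le j$ form a locally finite set, and $F_j''$ is concave between consecutive ones. By Lemma 3(a), $z_j$ is one of these shoulders. By (C2), it is a left shoulder.

The integers $N_j=\#\{i\le j:\sigma_i<z_j\}$ are bounded, because $\sigma_i\ge cz_{i-1}$ and the $z_i$ grow geometrically as $i$ decreases. They satisfy
$$N_j=N_{j-1}+1-\#\{i\le j:\ z_j\le\sigma_i<z_{j-1}\}\le N_{j-1}.$$
So $N_j$ is constant for all sufficiently negative $j$. We consider only such $j$ from now on. For them, $z_j$ is the only point $\sigma_i$ with $i\le j$ in $[z_j,z_{j-1})$. In particular, $\sigma_j\le z_j$.

*An atom does not use its own shoulder.* Suppose that $\sigma_j=z_j$. The interval $I$ between the shoulders of $g_j$ lies in $(z_j,z_{j-1})$. It contains no left shoulder, and the right shoulders of earlier atoms lie beyond $z_{j-1}$. Hence $F_j''$ is concave on $I$, with a corner at the center of $g_j$.

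By (C3), $F_j$ has a zero $y\in I$. There $F_j'(y)=0$ and $F_j''(y)\ge0$. Concavity gives $F_j''\ge0$ on $[z_j,y]$. Since $F_j'$ vanishes at both ends, $F_j''=0$ on this interval. Thus $y$ is flat, and Lemma 3(a) gives $F_j=0$ on $I$. This contradicts the corner. So $\sigma_j<z_j$, and the preceding paragraph, applied to $j+1$, gives
$$\sigma_j\le z_{j+1}. \tag{18}$$

*The left feet are eventually at the origin.* If $p_j>0$, then (C2) and (18) give
$$z_j<\bar\xi\sigma_j\le\bar\xi z_{j+1}. \tag{19}$$
If also $p_{j+1}=0$, then $z_{j+1}\le\xi s_{j+1}\le\xi z_j/4$. Together these imply $\xi\bar\xi>4$, which is false. Thus $p_j>0$ implies $p_{j+1}>0$. It follows that either $p_j>0$ for all sufficiently negative $j$, or $p_j=0$ for all sufficiently negative $j$.

In the first case, (C1), (C2) and (18) give
$$z_j-z_{j+1}\le(\bar\xi-1)s_j,\qquad z_{j-1}-z_j\ge\xi s_j.$$
As $j$ decreases, the gaps between the $z_j$ grow by a factor of at least $\xi/(\bar\xi-1)>2$ at each step. By (19), the $z_j$ themselves grow by a factor less than $2$. This is impossible.

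*The remaining case.* We may now take $j$ such that $p_i=0$ for all $i\le j$. The operator
$$D_\nu u=x^2u''-(\nu+2)xu'+3\nu u$$
commutes with dilations and annihilates $x^\nu$ and $x^3$. On $[0,3]$,
$$D_1B=-2(x^2-1)_++6(x^2-4)_+,\qquad D_2B=-4(x-1)_++24(x-2)_+.$$
Both functions vanish on $[0,1]$ and are negative on $(1,2.2)$. By (C2), $z_j/s_i\le\xi<2.2$ for all $i\le j$. Also $z_j/s_j>1$, since $\sigma_j<z_j$. Therefore
$$D_\nu F_j(z_j)=-\sum_{i\le j}h_i\,(D_\nu B)(z_j/s_i)>0.$$
But $D_\nu F_j$ vanishes at a flat zero. □
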